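# STACK - Approximation Guarantees for Subgroup Set Discovery with a Fixed Number of Numerical Attributes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Subgroup set discovery asks for k subgroups whose union has maximum weighted relative accuracy (WRAcc). The greedy algorithm `FSSD` is known to have no constant approximation ratio for this task. We ask what can be guaranteed when the data have a fixed number d of attributes, all numerical. We show that the worst-case ratio of `FSSD` is exactly $1/(\lfloor k^2/4\rfloor+k)$ for two attributes, and $(1+o(1))(d/k)^d$ for every fixed d as k grows. We then give an algorithm, `STACK`, that gains a factor of order k in polynomial time. More generally, for every $1\le t\le k$ it achieves the ratio $(t/k)^{d-1}$ on n objects in time $k\,n^{O(t)}$. For $d\ge2$ the exponent $O(t)$ is optimal, assuming that planted clique in $\nu$-vertex graphs requires time $\nu^{\Omega(\log\nu)}$. Under this assumption, a ratio is achievable in polynomial time if and only if it is $O(k^{1-d})$.**

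***Index Terms*—Subgroup Discovery, Pattern Set Mining, Approximation Algorithms, Unions of Boxes.**

## I. Introduction

Subgroup discovery looks for simple descriptions of regions of a dataset in which a target class is over-represented. The best individual descriptions tend to repeat one another. Belfodil et al. [1] therefore proposed to score a set of k subgroups by the quality of its union. Their algorithm `FSSD` builds the set greedily, and it came close to the optimum on most of their benchmarks.

They also showed that its ratio can be arbitrarily small, and asked whether any tractable algorithm has a guarantee. Their numerical counterexample has one attribute, and its ratio tends to $1/k$, so it is bad only for large k. An analyst, however, chooses k and knows the number of attributes in advance. This suggests a finer question: *how much does each numerical attribute cost the greedy algorithm, and how much of that cost is unavoidable?* Four lines of work bear on it.

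**(1) Greedy covering.** Greedy selection has ratio $1-1/e$ for monotone submodular objectives [2]. The WRAcc of a union is neither monotone nor submodular. The counterexamples of [1] bound the greedy ratio from above, but give no positive guarantee.

**(2) Exact optimization of boxes.** A best single subgroup is a maximum-weight box, which can be found in polynomial time in fixed dimension [3], [4]. In the plane, a best union of k boxes can be found in time $O(n^{2k})$ [5], and this problem is W[1]-hard with parameter k [6]. These results concern exact solutions.

**(3) Disjoint subgroups.** Brin, Rastogi and Shim [7] optimize k intervals of one attribute exactly, and approximate the best k disjoint rectangles for two attributes. The subgroups of [1] may overlap, and we will see that this changes the optimum by a factor of order up to $k^{d-1}$.

**(4) Arrangements of boxes.** It is folklore that a union of k boxes can be partitioned into $O(k^d)$ boxes, and that this order is attained. Related counts have been studied for atoms [8] and for vertices of the union [9]. We need the leading constant for partitions, which we have not found in the literature.

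**Contributions.** All results concern WRAcc and a fixed number d of numerical attributes.

- We determine the worst-case ratio of `FSSD`, exactly for $d\le2$ and with its leading constant for every d (Theorem 2). The main step is a sharp bound for partitioning a union of boxes (Theorem 1).
- We give `STACK`, which reaches the ratio $(t/k)^{d-1}$ in time $k\,n^{O(t)}$ (Theorem 3). In its simplest form, it returns subgroups that differ in only one attribute.
- For $d\ge2$, we prove that this trade-off is optimal if planted clique requires time $\nu^{\Omega(\log\nu)}$. The exponent $d-1$ is already optimal for polynomial-time algorithms if planted clique has no algorithm running in time $\nu^{O(\sqrt{\log\log\nu})}$ (Theorem 4).

The first two results are unconditional. Together, the three say that each attribute costs `FSSD` a factor of order k and that, under these assumptions, an efficient algorithm can recover exactly one of these factors.

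**Outline.** Sec. II fixes notation and Sec. III states the problem. Sec. IV analyzes the greedy algorithm, Sec. V presents `STACK`, and Sec. VI proves the lower bounds. Sec. VII concludes. Two longer proofs and an example are in the Appendix.

## II. Preliminaries

We write $[n]=\{1,\dots,n\}$. Logarithms are in base 2. Constants in asymptotic notation may depend on d.

### A. Datasets and boxes

A *dataset* is a set $\mathcal G$ of n objects, split into nonempty classes $\mathcal G^+$ and $\mathcal G^-$, and described by d numerical attributes. Only the order of the attribute values matters, so we regard objects as points of $\mathbb Z^d$. Several objects may share a point.

An *interval* is a finite set of consecutive integers. A *box* is a product of d intervals, and a *subgroup* is the set of objects in a box. The *runs* of a finite set of integers are the maximal intervals it contains.

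### B. Quality as a weight

Give each positive object the weight $|\mathcal G^-|$ and each negative object the weight $-|\mathcal G^+|$. Let $w(X)$ be the total weight of the objects in a region X. With $\alpha=|\mathcal G^+|/n$,

$$\mathrm{WRAcc}(X)=\alpha(1-\alpha)\big(tpr(X)-fpr(X)\big)=w(X)/n^2 .$$

Conversely, let $f:\mathbb Z^d\to\mathbb Z$ be nonzero, finitely supported and of total sum zero. Place $|f(x)|$ objects at each point x, with the class given by the sign of $f(x)$. The two classes have equal size, so w is a positive multiple of f. We specify datasets in this way, and write $f(X)=\sum_{x\in X}f(x)$.

### C. Cuts and bands

The *cuts* of an interval $[a,b]$ are $a-\frac12$ and $b+\frac12$. A cut is *inside* an interval J if it lies strictly between $\min J$ and $\max J$. If an interval I meets J and has no cut inside J, then $J\subseteq I$. A family of k boxes has 2k cuts in each direction, counted with multiplicity.

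**Lemma 1.** *Given k boxes, a direction and an integer $\tau\ge1$, any interval can be partitioned into at most $\lfloor 2k/\tau\rfloor+1$ intervals, called bands, each with fewer than $\tau$ of these 2k cuts inside it.*

*Proof.* Sort the cuts and split at those of index $\tau,2\tau,3\tau,\dots$ The cuts inside one band have indices strictly between two consecutive multiples of $\tau$. □

## III. Problem Definition

Let $\mathrm{OPT}_k$ be the largest value of $w(U)$ over all unions U of at most k boxes. Subgroup set discovery with WRAcc [1] is the task of finding such a union. An algorithm has *ratio* r if it always returns at most k boxes whose union has weight at least $r\cdot\mathrm{OPT}_k$.

`FSSD` starts from the empty set and repeatedly adds a subgroup of maximum marginal gain. It stops when it has k subgroups or when no gain is positive. We use nothing else about it, and ties may be broken arbitrarily.

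**Definition 1.** The *greedy ratio* $\rho_d(k)$ is the infimum of $w(U)/\mathrm{OPT}_k$, where U is the union returned by `FSSD`, over all datasets with d numerical attributes and $\mathrm{OPT}_k>0$.

**Problem Statement.** Determine $\rho_d(k)$. Determine which ratios can be achieved, and in what time, by any algorithm.

## IV. The Ratio of the Greedy Solution

### A. Partitioning a union of boxes

**Definition 2.** Let $p_d(k)$ be the least integer such that every union of at most k boxes in $\mathbb Z^d$ can be partitioned into at most $p_d(k)$ boxes. Let

$$q_d(k)=\max\Big\{\prod_{i=1}^d(a_i+1)\;:\;a_i\in\mathbb Z_{\ge0},\ \sum_i a_i=k\Big\}-1 .$$

Nearly equal values of the $a_i$ give $q_1(k)=k$, $q_2(k)=\lfloor k^2/4\rfloor+k$ and $q_d(k)\ge(k/d)^d-1$.

**Theorem 1.** *(i) $p_1(k)\le k$. (ii) $p_2(k)\le\lfloor k^2/4\rfloor+k$. (iii) For fixed $d\ge 3$, $p_d(k)\le(k/d)^d+O(k^{d-1/2})$.*

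*Proof.* Part (i) is immediate, and part (iii) is proved in Appendix A. We prove (ii).

Sweep the plane upwards. A rectangle $B=I_B\times[u,v]$ is inserted at height $u-\frac12$ and deleted at height $v+\frac12$. Process these events one at a time, in order of height. At each moment, consider the runs of the union of the intervals $I_B$ that are present. From its creation to its destruction, a run sweeps out a rectangle, possibly empty. These rectangles partition the union, so it suffices to count how many runs are created.

An insertion creates at most one run. Insertions therefore account for at most k runs.

Say that two intervals *touch* if their union is an interval. Suppose that the deletion of B creates a run R. Then R is a proper subset of the former run containing $I_B$. Hence some integer x adjacent to R was covered before the deletion and is no longer covered, and so $x\in I_B$. Choose a rectangle $B'$, still present, whose interval contains the end of R next to x. Then $I_{B'}\subseteq R$, and $I_{B'}$ touches $I_B$. Draw the edge $BB'$.

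This defines a graph on the rectangles. Each edge is drawn when the first of its two endpoints is deleted, and different runs created by one deletion give different edges. The number of edges thus equals the number of runs created by deletions.

The graph has no triangle. Indeed, suppose that $B,B',B''$ form one, with B deleted first. Both $BB'$ and $BB''$ were drawn at that deletion, so $I_{B'}$ and $I_{B''}$ then lay in different runs. They do not touch, and so $B'B''$ is not an edge.

By Mantel's theorem [10], a triangle-free graph on at most k vertices has at most $\lfloor k^2/4\rfloor$ edges. This proves (ii). □

### B. A worst-case dataset

As in [1, Proposition 2], we make one large subgroup slightly better than all the others, so that the greedy algorithm takes it and stops. Inside this subgroup we place a checkerboard with two modified corners (Fig. 1).

```
y=2    -1   +1   -1   +1    0
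y=1    +1   -1   +1   -1   +1
y=0     0   +1   -1   +1   -1
       x=0  x=1  x=2  x=3  x=4
```

Fig. 1: The function $f_0$ for $d=2$, $k=3$. Every rectangle has weight at most 1. The columns $x=1$ and $x=3$ together with the row $y=1$ have weight 5.

**Theorem 2.** *For all $d,k\ge1$, we have $1/p_d(k)\le\rho_d(k)\le1/q_d(k)$. Consequently,*

$$\rho_1(k)=\frac1k,\qquad \rho_2(k)=\frac1{\lfloor k^2/4\rfloor+k},$$

*and for every fixed d,*

$$\rho_d(k)=\Big(\frac dk\Big)^d\big(1+O(k^{-1/2})\big).$$

*Proof.* Partition an optimal union into at most $p_d(k)$ boxes. Since w is additive, one of them has weight at least $\mathrm{OPT}_k/p_d(k)$. The first subgroup chosen by `FSSD` is at least this good, and later iterations only increase the weight. This gives the lower bound.

For the upper bound, let $a=(a_1,\dots,a_d)$ attain $q_d(k)$. On the grid $\Gamma=\prod_i[0,2a_i]$, define

$$f_0(x)=-(-1)^{x_1+\dots+x_d}+\mathbf 1[x=0]+\mathbf 1[x=2a].$$

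For an interval I, let $\sigma(I)=\sum_{j\in I}(-1)^j\in\{-1,0,1\}$. A box $B=\prod_i I_i\subseteq\Gamma$ has weight $-\prod_i\sigma(I_i)$, plus the number of the two corners $0,2a$ that it contains. There are three cases.

- If B contains neither corner, then $f_0(B)\le1$.
- If B contains exactly one, every $I_i$ has an even endpoint. Then every $\sigma(I_i)$ is 0 or 1, and again $f_0(B)\le1$.
- If B contains both, then $B=\Gamma$ and $f_0(B)=-1+2=1$.

Let U be the set of points of $\Gamma$ with at least one odd coordinate. It is the union of the k boxes $\{x\in\Gamma:x_i=j\}$ with j odd. The rest of $\Gamma$ has weight $2-\prod_i(a_i+1)$, so $f_0(U)=q_d(k)$.

Now take an integer $m\ge2$. Put $f=mf_0+1$ on $\Gamma$, put $f(z)=-(m+|\Gamma|)$ at $z=(-1,\dots,-1)$, and put $f=0$ elsewhere. The total is zero, so f defines a dataset.

A box containing z has weight at most 0. Any other box has weight at most $m+|\Gamma|$, with equality only if it contains $\Gamma$. Hence `FSSD` first selects all the objects of $\Gamma$. Only negative objects remain, so it stops. Its ratio is at most

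$$\frac{m+|\Gamma|}{f(U)}\le\frac{m+|\Gamma|}{m\,q_d(k)},$$

which tends to $1/q_d(k)$ as $m\to\infty$. The three formulas now follow from Theorem 1. □

**N.B.** Theorem 2 implies $p_d(k)\ge q_d(k)$. Thus parts (i) and (ii) of Theorem 1 are equalities, and the leading constant in part (iii) is sharp.

### C. Consequences

With two attributes and $k=5$, the setting of Table III in [1], `FSSD` always obtains at least $1/11$ of the optimum, and no larger fraction is guaranteed. Both bounds of Theorem 2 also apply to the best single subgroup. For $d\le2$, the last $k-1$ iterations therefore add nothing to the worst-case guarantee.

The same argument measures the value of allowing subgroups to overlap.

**Corollary 1.** *The worst-case ratio of the best set of at most k pairwise disjoint subgroups lies between $k/p_d(k)$ and $k/q_d(k)$. It equals $k/(\lfloor k^2/4\rfloor+k)$ for $d=2$, and $(1+o(1))\,d^dk^{1-d}$ for fixed d.*

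*Proof.* Partition an optimal union into $p_d(k)\ge k$ boxes, allowing empty ones, and keep the k heaviest. Conversely, in the dataset above, k disjoint subgroups have total weight at most $k(m+|\Gamma|)$. □

The restriction to numerical attributes is essential. With two nominal attributes, the greedy ratio has infimum zero already for $k=2$ (Appendix C).

## V. STACK - Trading Time for Quality

### A. Stacks of subgroups

We replace attribute values by their ranks, so that the objects lie in $[n]^d$. A *stack* is a family of boxes $Z\times I_1,\dots,Z\times I_j$ with a common *base* $Z\subseteq[n]^{d-1}$. Its subgroups agree on all attributes but the last.

Once the base is fixed, finding the best stack is the one-attribute problem of [7]. Given weights $u(1),\dots,u(n)$, let $M(y,j)$ be the best weight of at most j disjoint intervals in $[y]$. Let $E(y,j)$ be the best such weight when y must be covered. Then

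$$E(y,j)=u(y)+\max\{E(y-1,j),\,M(y-1,j-1)\},$$
$$M(y,j)=\max\{M(y-1,j),\,E(y,j)\},$$

with $M=0$ and $E=-\infty$ when $y=0$ or $j=0$. This takes time $O(nk)$.

### B. Algorithm STACK

Algorithm 1 tries every small set of unrestricted boxes and completes it with an optimal stack.

**Algorithm 1: `STACK`**

**Input:** a dataset in $[n]^d$, integers $k,\tau\ge1$

1. **for each** set $\mathcal S$ of at most $\min\{k,(d-1)(\tau-1)\}$ boxes in $[n]^d$, and **each** box $Z\subseteq[n]^{d-1}$ **do**
2. &emsp; $u(y)\leftarrow w\big((Z\times\{y\})\setminus\bigcup\mathcal S\big)$ for all $y\in[n]$
3. &emsp; find at most $k-|\mathcal S|$ disjoint intervals $I_j$ of maximum total u-weight
4. &emsp; record the candidate $\mathcal S\cup\{Z\times I_j\}_j$
5. **return** a candidate of maximum weight

**Theorem 3.** *`STACK` has ratio $(\lfloor2k/\tau\rfloor+1)^{1-d}$. In particular:*

1. *With $\tau=1$, it has ratio $(2k+1)^{1-d}$ and runs in time $O(k\,n^{2d-1})$.*
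2. *With $\tau=4t$, for an integer $1\le t\le k$, it has ratio $(t/k)^{d-1}$ and runs in time $O(k\,n^{8d^2t})$.*

*Proof.* Let U be an optimal union of at most k boxes in $[n]^d$. Apply Lemma 1 in each of the first $d-1$ directions, and put $r=\lfloor2k/\tau\rfloor+1$. This partitions $[n]^d$ into at most $r^{d-1}$ columns $Z\times[n]$, where Z is a product of bands. Some column Q satisfies $w(U\cap Q)\ge\mathrm{OPT}_k/r^{d-1}$.

Consider the optimal boxes that meet Q. At most $(d-1)(\tau-1)$ of them have a cut inside one of the $d-1$ bands defining Z. Let $\mathcal S$ consist of their intersections with Q. Each of the others intersects Q in a box of the form $Z\times I$, and there are at most $k-|\mathcal S|$ of these. Merge their intervals where they overlap. This gives a feasible solution of line 3, so the candidate recorded for $(\mathcal S,Z)$ has weight at least $w(U\cap Q)$.

There are at most $n^{2d(d-1)(\tau-1)}$ choices of $\mathcal S$ and $n^{2(d-1)}$ choices of Z. Each pair takes time $O(nk)$. This gives both running times. Finally, $\lfloor k/(2t)\rfloor+1\le k/t$ whenever $t\le k$. □

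### C. Discussion

For $\tau=1$ the output is a single stack of disjoint subgroups, which is easy to read. Its guarantee exceeds that of `FSSD` by a factor of order k. Returning the better of the two outputs keeps this guarantee and is never worse than `FSSD` on any dataset.

## VI. Limits of Efficient Algorithms

### A. Hypotheses

The *planted clique problem* with parameter $\delta\in(0,\frac12)$ is to distinguish the random graph $G(\nu,\frac12)$ from the same graph with a clique planted on $\lceil\nu^\delta\rceil$ random vertices. The error probability must be at most $1/3$ in each case. The problem can be solved in time $\nu^{O(\log\nu)}$. We use two assumptions about randomized algorithms.

**(H1)** For some $\delta$, the problem cannot be solved in time $\nu^{O(\sqrt{\log\log\nu})}$.

**(H2)** For some $\delta$ and some $c>0$, it cannot be solved in time $O(\nu^{c\log\nu})$.

(H2) is the Strongish Planted Clique Hypothesis of Manurangsi, Rubinstein and Schramm [11], stated with an explicit constant in the exponent. (H1) is much weaker. It follows, for example, from the $\nu^{\log^{\alpha}\nu}$ hardness assumed in [12].

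### B. From graphs to datasets

Call a graph $(K,\Delta)$*-sparse* if every nonempty set of at most K vertices contains a vertex with fewer than $\Delta$ neighbors in that set.

We encode cliques by small blocks of alternating signs. Such mixed differences were used for one box in [4], and for the exact planar problem in [6]. Here every block has total weight zero, and no heavy points confine the solution. This allows us to bound the weight of an arbitrary union.

**Lemma 2.** *Let $k\ge d\ge2$, and let H be a graph on $[N]$ that contains a d-clique. One can construct, in time polynomial in N, a dataset f with at most $(2N)^d$ objects such that:*

1. *If H has a k-clique, some union of k boxes has f-weight at least $(k/2d)^d$.*
2. *If H is $(2dk,\Delta)$-sparse, every union of at most k boxes has f-weight at most $2^dd^2k\Delta^{d-1}$.*

*Proof.* For every ordered d-clique $v=(v_1,\dots,v_d)$ of H, create the *block* of points $2v-e$, $e\in\{0,1\}^d$, with

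$$f(2v-e)=-(-1)^{e_1+\dots+e_d}.$$

Set $f=0$ elsewhere. The blocks are disjoint, and each has total weight zero.

(1) Split a k-clique into parts $L_1,\dots,L_d$, each of size at least $\lfloor k/d\rfloor\ge k/2d$. Take the k boxes $\{x\in[2N]^d:x_i=2j-1\}$, for $i\in[d]$ and $j\in L_i$.

In the block of v, the uncovered points are those with $e_i=0$ for every i such that $v_i\in L_i$. If some $v_i\notin L_i$, their weights cancel, and the block contributes 0. Otherwise the only uncovered point is $2v$, of weight $-1$, and the block contributes 1. The union therefore has weight $\prod_i|L_i|\ge(k/2d)^d$.

(2) Let U be a union of at most k boxes. Let $V_i$ be the set of vertices j for which $2j-\frac12$ is a cut of one of these boxes in direction i. Then $|V_i|\le2k$.

If $v_i\notin V_i$, flipping $e_i$ preserves membership in U and reverses the sign of f, so the block of v contributes 0. Hence only the ordered d-cliques within $W=\bigcup_iV_i$ contribute, and each contributes at most $2^{d-1}$.

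We have $|W|\le2dk$. Remove the vertices of W one by one, always choosing a vertex with fewer than $\Delta$ remaining neighbors. Each removal destroys at most $\Delta^{d-1}/(d-1)!$ unordered d-cliques. So W contains at most $2d^2k\Delta^{d-1}$ ordered d-cliques, and the bound follows. □

Graphs for which these two cases are hard to distinguish come from the randomized graph product of Berman and Schnitger [13]. The next lemma is a variant of [11, Lemmas 4 and 5], where $\ell$ must be at least the size of the vertex sets considered. Sparsity on much larger sets is also exploited in [12]. Appendix B proves the version we need, following the argument of [11].

**Lemma 3.** *Fix $\delta\in(0,\frac12)$ and put $C=256/\delta^2$. Let $k\ge2$, $K\ge4k$, $\ell$ and $\Delta$ be positive integers, possibly depending on $\nu$, such that*

$$3K\ell\le\nu^{\delta/4},\qquad \ell^2\ge C\log K,\qquad \Delta\ell\ge C\log\nu. \tag{1}$$

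*In randomized time $\nu^{O(\ell)}$, a $\nu$-vertex graph F can be mapped to a graph H with at most $\nu^\ell$ vertices such that:*

1. *If F has a clique of size $\lceil\nu^\delta\rceil$, then H has a k-clique with probability at least $0.9$.*
2. *If $F\sim G(\nu,\frac12)$, then H is $(K,\Delta)$-sparse with probability $1-o(1)$.*

### C. The trade-off is optimal

**Theorem 4.** *Fix $d\ge2$. The following hold even for datasets with two classes of equal size.*

1. *Assume (H1), and let $\varepsilon>0$. No algorithm running in time polynomial in n and k has ratio $k^{1-d+\varepsilon}$ for all large k.*
2. *Assume (H2). There is $\gamma>0$ such that, for all integers $1\le t\le k$, any algorithm that has ratio $(t/k)^{d-1}$ for this value of k and runs in time $O(n^h)$, with $h\ge1$, satisfies $h\ge\gamma t$.*

*Proof.* Fix an integer D with $D^{d-1}>(4d)^dd^2$, and note that $D>d$. Suppose that $k\ge d$, that (1) holds with $K=2dk$, and that we have an algorithm with ratio at least $(D\Delta/k)^{d-1}$.

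Given F, construct H by Lemma 3. If H has no d-clique, answer "not planted". Otherwise, run the algorithm on the dataset of Lemma 2, which has at most $(2\nu^\ell)^d$ objects. Answer "planted" exactly when the returned union has f-weight greater than $2^dd^2k\Delta^{d-1}$.

If H is $(K,\Delta)$-sparse, the answer is "not planted". If H has a k-clique, the returned weight is at least

$$\Big(\frac{D\Delta}{k}\Big)^{d-1}\Big(\frac k{2d}\Big)^d>2^dd^2k\Delta^{d-1},$$

and the answer is "planted". So this test solves the planted clique problem for large $\nu$. It remains to choose the parameters.

*Part 1.* Take

$$k=\lceil(\log\nu)^{d/\varepsilon}\rceil,\qquad \Delta=\lceil C\log\nu\rceil,\qquad \ell=\lceil\sqrt{C\log K}\,\rceil.$$

For large $\nu$, (1) holds and $k^\varepsilon\ge(D\Delta)^{d-1}$. The ratio $k^{1-d+\varepsilon}$ therefore suffices for the test. Its running time is $\nu^{O(\ell)}=\nu^{O(\sqrt{\log\log\nu})}$, contradicting (H1).

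*Part 2.* First let $t\ge D$. Keep k and t fixed, and take $\Delta=\lfloor t/D\rfloor\ge t/(2D)$ and $\ell=\lceil C\log\nu/\Delta\rceil$. For large $\nu$, (1) holds and $\ell\le4CD\log\nu/t$. Since $t\ge D\Delta$, the ratio $(t/k)^{d-1}$ suffices for the test.

The test runs in time $O(\nu^{C'(h/t)\log\nu})$, where $C'$ depends only on d and $\delta$. By (H2), $h/t\ge c/C'$. If instead $t<D$, then $h\ge1>t/D$. So $\gamma=\min\{c/C',1/D\}$ works in both cases. □

**Corollary 2.** *Fix $d\ge2$ and assume (H2). A ratio $r(k)\in(0,1]$ is achievable in time polynomial in n and k if and only if $r(k)=O(k^{1-d})$. Allowing time $\varphi(k)\,n^{O(1)}$, for an arbitrary function $\varphi$, makes no further ratio achievable.*

*Proof.* Suppose that $r(k)\le t^{d-1}k^{1-d}$ for a constant integer t. Run `STACK` with $\tau=4t$. By Theorem 3, it has ratio $(t/k)^{d-1}$ for $k\ge t$ and ratio 1 for $k<t$.

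Conversely, suppose that an algorithm with ratio $r(k)$ runs in time $\varphi(k)n^h$, with $h\ge1$. Fix an integer $t>h/\gamma$. Theorem 4 gives $r(k)<(t/k)^{d-1}$ for every $k\ge t$. □

## VII. Conclusion

On a fixed number d of numerical attributes, `FSSD` does have a guarantee for WRAcc. It is exactly $1/(\lfloor k^2/4\rfloor+k)$ in the plane and asymptotically $(d/k)^d$ in general. A single stack of subgroups improves the order to $k^{1-d}$.

Under (H2) and for $d\ge2$, a further factor $t^{d-1}$ costs time $n^{\Theta(t)}$. This gives a conditional answer, in this setting, to the approximability question of [1]. It also has a consequence for overlap. By Corollary 1, overlapping subgroups can be better than disjoint ones by a factor of order $k^{d-1}$. Yet under (H2), no polynomial-time algorithm has a worst-case guarantee more than a constant factor better than that of one disjoint stack.

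Two questions remain open. What is the exact value of $\rho_d(k)$ for $d\ge3$? Does Theorem 4 hold under a standard worst-case assumption?

## Appendix

### A. Proof of Theorem 1(iii)

We divide space into cells in which most boxes look like slabs, an idea of Overmars and Yap [14]. The constant $d^{-d}$ comes from assigning each box to at most one direction, consistently over all cells.

Let U be a union of at most k boxes, and enclose it in a box. Apply Lemma 1 in every direction with $\tau=\lceil\sqrt k\,\rceil$. This gives at most $r=O(\sqrt k)$ bands per direction. A *cell* is a product $Q=J_1\times\dots\times J_d$ of bands.

A box $B=\prod_iI_i$ that meets Q is *active in direction i* if $J_i\not\subseteq I_i$. In that case it has a cut inside $J_i$. Call B *irregular in Q* if it meets Q and is active in at least two directions. Let $e_Q$ be the number of such boxes. Then $e_Q\le d\tau$. In each direction, a box has cuts inside at most two bands, so it is irregular in at most $4\binom d2r^{d-2}$ cells. Hence

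$$\sum_Qe_Q=O(k^{d/2}). \tag{2}$$

Call a box *thin in direction i* if both of its cuts in that direction lie inside the same band. For a band J in direction i, let $k_i(J)$ count the boxes that have both of these cuts inside J and are thin in no other direction. Then

$$k_i(J)\le\tau,\qquad \sum_i\sum_Jk_i(J)\le k. \tag{3}$$

**Claim.** *$U\cap Q$ can be partitioned into at most $\prod_i\big(k_i(J_i)+2e_Q+3\big)$ boxes.*

If one of the boxes contains Q, this is trivial. Otherwise, every box meeting Q is active in some direction. A box active only in direction i intersects Q in the slab $\{x\in Q:x_i\in I_i\}$. Let $T_i$ be the union of the intervals $I_i\cap J_i$ over these boxes.

For such a box, either $I_i$ contains an end of $J_i$, or both cuts of $I_i$ lie inside $J_i$. In the second case the box is counted by $k_i(J_i)$, because being thin in another direction would make it active in that direction. Thus $T_i$ is the union of a prefix of $J_i$, a suffix of $J_i$, and at most $k_i(J_i)$ further intervals. It has at most $k_i(J_i)+2$ runs, and $J_i\setminus T_i$ has at most $k_i(J_i)+1$ runs.

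Split the runs of $J_i\setminus T_i$ at the cuts of the irregular boxes, and call the resulting intervals *pieces*. Put $y_i=k_i(J_i)+2e_Q+2$. In direction i there are at most $y_i$ pieces, and $T_i$ has at most $y_i$ runs.

For $i<d$, consider the points $x\in Q$ for which i is the first index with $x_i\in T_i$. They all belong to U. They are partitioned into at most $y_1\cdots y_i$ boxes of the form

$$P_1\times\dots\times P_{i-1}\times R\times J_{i+1}\times\dots\times J_d,$$

where the $P_j$ are pieces and R is a run of $T_i$.

The rest of Q is partitioned into at most $y_1\cdots y_{d-1}$ columns $P_1\times\dots\times P_{d-1}\times J_d$. The slabs in directions $i<d$ miss these columns. The base of a column is either contained in, or disjoint from, the projection of each irregular box. So U intersects the column in the product of its base with the union of $T_d$ and at most $e_Q$ intervals. That union has at most $y_d$ runs.

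In total we have used at most $\sum_{i=1}^dy_1\cdots y_i\le\prod_i(y_i+1)$ boxes, which proves the claim.

Every factor in the claim is $O(\sqrt k)$. Therefore

$$\prod_i\big(k_i(J_i)+2e_Q+3\big)\le\prod_i\big(k_i(J_i)+3\big)+O\big(e_Q\,k^{(d-1)/2}\big).$$

By (2), the last term sums to $O(k^{d-1/2})$ over all cells. By (3) and the inequality of arithmetic and geometric means, the first term sums to

$$\prod_i\sum_J\big(k_i(J)+3\big)\le\Big(\frac kd+3r\Big)^d=\Big(\frac kd\Big)^d+O(k^{d-1/2}).\qquad\square$$

### B. Proof of Lemma 3

Put $\beta=\delta/4$, so that $\beta^2=16/C$. Let $N=\lceil10k\,\nu^{(1-\delta)\ell}\rceil$. Since $11k\le3K\le\nu^\beta$, we have $N\le\nu^{(1-3\beta)\ell}$.

For each $i\in[N]$, draw $\ell$ vertices of F uniformly and independently, and let $S_i$ be the set of vertices drawn. The graph H has vertex set $[N]$. Distinct vertices $i,j$ are adjacent if $S_i\cup S_j$ is a clique of F.

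*Part 1.* Fix a clique of F of size $\lceil\nu^\delta\rceil$. The indices i for which $S_i$ lies in it form a clique of H. Their number is binomial, with mean $\mu\ge10k\ge20$. By Chebyshev's inequality, it is below k with probability at most $\mu/(0.9\mu)^2<0.1$.

*Part 2.* We first show that, with probability $1-o(1)$,

$$\Big|\bigcup_{i\in M}S_i\Big|\ge\beta\ell|M|\quad\text{for all }M\subseteq[N]\text{ with }|M|\le K. \tag{4}$$

Fix M of size m, and expose its $m\ell$ draws in order. Each draw repeats an earlier one with conditional probability at most $K\ell/\nu\le\nu^{\beta-1}$. If (4) fails for M, more than $(1-\beta)m\ell$ draws are repeats. This has probability at most

$$2^{m\ell}\nu^{-(1-\beta)^2m\ell}\le2^{m\ell}\nu^{-(1-2\beta)m\ell}.$$

There are at most $N^m$ sets M of size m. The total failure probability is thus at most $\sum_{m\ge1}(2\nu^{-\beta})^{m\ell}=o(1)$.

Now fix sets $S_i$ satisfying (4). They are independent of F. If H is not $(K,\Delta)$-sparse, there is a *witness*: a nonempty set M of size $m\le K$, together with a choice of $\Delta$ neighbors in M for each $i\in M$. By (1), the number of possible witnesses of size m is at most

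$$N^mK^{\Delta m}\le2^{m\ell\log\nu+m\Delta\log K}\le2^{2m\Delta\ell^2/C}.$$

Fix a possible witness. By (4), the union of the $S_i$ over $i\in M$ has at least $\beta\ell m$ vertices. Take one of them, say $v\in S_i$. It must be adjacent in F to every other vertex in the sets of the $\Delta$ chosen neighbors of i. By (4) and (1), there are at least $\beta\ell\Delta-1\ge\beta\ell\Delta/2$ such vertices.

The witness therefore prescribes at least $\beta^2m\Delta\ell^2/4=4m\Delta\ell^2/C$ distinct edges of F. They are all present with probability at most $2^{-4m\Delta\ell^2/C}$. Hence some witness occurs with probability at most

$$\sum_{m\ge1}2^{-2m\Delta\ell^2/C}\le\sum_{m\ge1}\nu^{-2m\ell}=o(1).\qquad\square$$

### C. Nominal attributes

In the pattern language of [1], a nominal attribute is either fixed to one value or left unrestricted.

**Proposition 1.** *With two nominal attributes and $k=2$, the greedy ratio can be arbitrarily small.*

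*Proof.* Let both attributes take values in $\{0,\dots,m\}\cup\{a,b,c\}$. Put $f(0,j)=f(j,0)=1$ for $j\in[m]$, and

$$f(0,0)=1-m,\qquad f(a,a)=f(b,b)=2,\qquad f(c,c)=-(m+5).$$

All other values are zero, and the total is zero. The subgroups at $(a,a)$ and $(b,b)$ have weight 2. Every other subgroup has gain at most 1, both before and after one of these two is selected. So `FSSD` selects these two and obtains weight 4. The union of "first attribute $=0$" and "second attribute $=0$" has weight $m+1$. The ratio is therefore at most $4/(m+1)$. □
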